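# Telling Random Coefficient Processes Apart in Predictive Regressions: Power Envelopes of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for coefficient randomness ask whether a predictive slope varies. We ask when the data can reveal how it varies. Take a regression with a local-to-unity predictor and conditionally Gaussian errors, and any two models for a strongly mixing slope that has all moments and is independent of the innovations. Under a weak-signal condition, we find the exact asymptotic power envelope for testing one model against the other. It depends only on a weighted Euclidean distance between their joint cumulants. For stationary slopes with memory $k\le T^{1-c}$ whose cumulants first differ, nondegenerately, at order $j\ge2$, the critical size of the variation is $(Tk)^{-1/2}(k/T)^{1/(2j)}$. This holds when the mixing exponent exceeds $j-1$, and it can fail for every exponent below $j-1$. In particular, a short-memory random slope is detected at size $T^{-3/4}$, but a two-state slope is separated from a Gaussian autoregression with the same autocovariances only at $T^{-2/3}$, or at $T^{-5/8}$ if the states are equally likely. For $j\ge3$, a test with normal critical values comes arbitrarily close to the envelope without knowledge of the regression parameters.

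## 1 Introduction

Empirical work offers two pictures of time-varying stock return predictability. In one, a predictor works during recessions or short "pockets" and is idle otherwise (Henkel, Martin and Nardari, 2011; Farmer, Schmidt and Timmermann, 2023). In the other, its coefficient drifts as a Gaussian process (Dangl and Halling, 2012). The economic interpretations differ, so one would like to know when the data can decide between them.

The theory of optimal testing mostly concerns an earlier question, namely whether the coefficient is constant. Georgiev, Harvey, Leybourne and Taylor (2018) adapt the LM test of Nyblom (1989) to persistent predictors. Nishi (2023), the starting point of this article, shows that a Wald test detects a stationary random slope of size $T^{-3/4}$, whereas the LM test needs $T^{-1/2}$. For stationary regressors, optimal tests are derived by Elliott and Müller (2006) against persistent variation and by Carrasco, Hu and Ploberger (2014) against weakly dependent variation. In both cases only the second-order structure of the coefficient matters. Near the detection threshold, therefore, a rejection of constancy does not favor either picture.

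This article describes the range between Nishi's two rates. We assume conditionally Gaussian errors and an exogenous, strongly mixing slope with finite moments. Theorem 1 gives the power envelope for *any* two such slope processes, provided that the signal accumulated over one mixing time is polynomially small. Neither process has to be Markov, stationary or parametric. For short-memory slopes the theorem produces an infinite sequence of thresholds,
$$T^{-3/4},\quad T^{-2/3},\quad T^{-5/8},\quad T^{-3/5},\quad\ldots,$$
whose exponents tend to $-1/2$. At each threshold one more order of the joint cumulants becomes visible. Theorem 2 gives the limiting power at each threshold, also for memory as long as $T^{1-c}$. Theorem 3 shows that the mixing exponent it requires cannot be lowered.

The difficulty is that both hypotheses may be far from constancy. Each likelihood is a $T$-dimensional integral, and its logarithm differs from that of the constant model by a power of $T$. We need the difference between the two logarithms up to $o_p(1)$. We obtain it from an approximate recursion for the one-step predictive density. The recursion holds under strong mixing alone and is a contraction when the signal is weak.

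Related results exist outside predictive regressions. For independent draws of a latent variable, it is well known that the first unmatched moment governs the divergence at low signal strength (Bandeira, Niles-Weed and Rigollet, 2020; Wu and Yang, 2020; see also Balanov, Bendory and Edidin, 2026). Abraham, Balanov, Bendory and Esteve-Yagüe (2025) transfer achievable rates from independent to certain dependent latent variables. The closest impossibility result is that of Abraham, Gassiat and Naulet (2023), who bound the divergence, up to constants, between two-state hidden Markov models that are close to independence. Kasahara and Shimotsu (2018) and Qu and Zhuo (2021) expand parametric regime-switching likelihoods around a model with fewer regimes. We know of no earlier result that gives the envelope at all orders for general mixing processes.

Section 2 states the main theorem, and Section 3 applies it to stationary slopes. Section 4 constructs feasible tests. Section 5 shows that the short-memory rates remain attainable with non-Gaussian errors and an endogenous slope. Section 6 concludes. The proofs are in Appendix A.

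## 2 The Power Envelope

### 2.1 Model and assumptions

We observe $(y_t,x_t)$, $t=1,\ldots,T$, generated by
$$y_t=\alpha_y+(\beta+\omega s_t)x_{t-1}+\varepsilon_{y,t},\qquad x_t=(1+c_x/T)x_{t-1}+\varepsilon_{x,t},\quad x_0=0. \tag{1}$$
The scale $\omega\ge0$ and the law of the unobserved process $s=\{s_t\}$ may depend on $T$.

**Assumption 1.**

(i) $T^{-1/2}x_{\lfloor T\cdot\rfloor}\Rightarrow\sigma_xJ_x$, where $\sigma_x>0$ and $J_x$ is the Ornstein–Uhlenbeck process with parameter $c_x$.

(ii) $\varepsilon_{y,t}=\psi\varepsilon_{x,t}+\sigma Z_t$, where $\sigma>0$ and the $Z_t$ are i.i.d. $N(0,1)$. The processes $\{Z_t\}$, $\{\varepsilon_{x,t}\}$ and $\{s_t\}$ are mutually independent.

**Assumption 2.** $\sup_{T,t}\mathrm E|s_t|^r<\infty$ for every $r\geq1$.

The predictor is endogenous when $\psi\neq0$, and its innovations may be non-Gaussian and heteroskedastic.

We test the hypothesis that the slope is driven by $s$ against the hypothesis that it is driven by another process $s'$. To obtain bounds that apply to every test, we first treat all other parameters as known. Observing the data is then equivalent to observing $x=\{x_t\}$ and
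$$Y_t:=\frac{y_t-\alpha_y-\beta x_{t-1}-\psi\varepsilon_{x,t}}{\sigma}=\theta_t+Z_t,\qquad \theta_t:=a_ts_t,\quad a_t:=\frac{\omega x_{t-1}}{\sigma}. \tag{2}$$

Let $\Pi_T(\tau)$ be the largest conditional power, given $x$, of a test with conditional level $\tau\in(0,1)$. Let $\mathcal E_T$ be the smallest sum of the two unconditional error probabilities over all tests. Write $\Phi$ for the standard normal distribution function and $z_\tau=\Phi^{-1}(1-\tau)$.

### 2.2 Cumulant distance and the main theorem

Let $\alpha_T(h)$ be the larger of the strong mixing coefficients of $s$ and $s'$ at lag $h$. For a tuple of dates $\mathbf t=(t_1,\ldots,t_d)$, with repetitions allowed, let $\kappa(\mathbf t)$ be the joint cumulant of $s_{t_1},\ldots,s_{t_d}$. Define $\kappa'(\mathbf t)$ from $s'$ in the same way. Let $\operatorname{gap}(\mathbf t)$ be the largest distance between consecutive dates after sorting, taken to be zero if $d=1$.

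**Theorem 1.** *Suppose Assumptions 1 and 2 hold for $s$ and $s'$. Suppose that, for some $\delta\in(0,1]$ and integers $\ell=\ell_T\in[1,T]$,*
$$\omega^2T\ell+\omega^2T^2\alpha_T(\ell)=O(T^{-\delta}). \tag{3}$$
*Fix an integer $M\ge2/\delta$ and define*
$$D_T^2=\sum_{d=1}^M\frac1{d!}\sum_{\substack{\mathbf t\in\{1,\ldots,T\}^d\\ \operatorname{gap}(\mathbf t)\le\ell}}\{\kappa'(\mathbf t)-\kappa(\mathbf t)\}^2\,a_{t_1}^2\cdots a_{t_d}^2. \tag{4}$$
*Then*
$$\Pi_T(\tau)=\Phi(D_T-z_\tau)+o_p(1),\qquad \mathcal E_T=2\,\mathrm E\,\Phi(-D_T/2)+o(1).$$

Since $x_t^2$ is of order $T$, the first term in (3) says that $\ell$ consecutive observations carry little signal. The second says that the slope is nearly independent across $\ell$ periods. If mixing is geometric, uniformly in $T$, then (3) holds whenever $\omega=O(T^{-1/2-c})$ for some $c>0$.

The theorem says that differences in cumulants of different orders add like squared coordinates of a Gaussian shift. Features shared by the two processes drop out, even when they make both overwhelmingly distinguishable from a constant slope.

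## 3 The Case of Stationary Random Coefficients

### 3.1 Thresholds of every order

We measure the persistence of the slope by an integer $k=k_T$.

**Assumption 3.** For each $T$, $s$ is strictly stationary with mean zero. Its mixing coefficient at lag $h\ge1$ is at most $C(k/h)^p$, and $1\le k\le T^{1-c}$. The constants $C,p,c>0$ do not depend on $T$.

The choice $k=1$ gives a short-memory slope. A Gaussian autoregression with root $1-1/k$, where $k\to\infty$, gives a mildly integrated one. Define
$$\omega_j:=(Tk)^{-1/2}(k/T)^{1/(2j)}.$$

**Theorem 2.** *Let $j\ge2$, and suppose Assumptions 1–3 hold for $s$ and $s'$ with the same $k$ and with $p>j-1$. Suppose that their joint cumulants of order less than $j$ agree and that*
$$k^{1-j}\sum_{\mathbf h\in\mathbb Z^{j-1}}\{\kappa'(0,\mathbf h)-\kappa(0,\mathbf h)\}^2\to\Delta\in(0,\infty). \tag{5}$$
*If $\omega/\omega_j\to g\in[0,\infty]$, then $\Pi_T(\tau)\Rightarrow\Phi(D-z_\tau)$ and $\mathcal E_T\to2\,\mathrm E\,\Phi(-D/2)$, where*
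$$D^2=\frac{\Delta}{j!}\Big(\frac{g\sigma_x}{\sigma}\Big)^{2j}\int_0^1J_x(r)^{2j}\,dr.$$
*In particular, $\mathcal E_T\to1$ if $g=0$, and $\mathcal E_T\to0$ if $g=\infty$.*

For processes that do not depend on $T$, take $k=1$. Condition (5) then only asks that some cumulant of order $j$ differ.

The rate has a simple reading. The sample contains $T/k$ episodes, each with signal-to-noise ratio of order $\omega^2Tk$. Order $j$ becomes visible when $(T/k)(\omega^2Tk)^j$ reaches order one. The case $j=2$, $k=1$, $s=0$ gives the rate of Nishi's Wald test.

### 3.2 Pockets or drift

Let $s$ be a stationary Gaussian AR(1) process with mean zero, unit variance and root $\rho$. Let $s'$ be a standardized stationary two-state Markov chain with the same autocorrelations $\rho^h$, whose upper state has a fixed probability $\pi\in(0,1)$. Its skewness is $\varsigma=(1-2\pi)/\sqrt{\pi(1-\pi)}$. When $\beta=\omega\sqrt{\pi/(1-\pi)}$, the slope is exactly zero in the lower state.

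**Corollary 1.** *Suppose Assumption 1 holds, $\rho\in[0,1)$ is fixed and $k=1$. Then Theorem 2 applies to this pair with*
$$j=3,\quad\Delta=\varsigma^2\,\frac{1+4\rho^2+\rho^4}{(1-\rho^2)^2}\qquad\text{if }\pi\ne\tfrac12,$$
$$j=4,\quad\Delta=\frac{4(1+\rho^2)(1+4\rho^2+\rho^4)}{(1-\rho^2)^3}\qquad\text{if }\pi=\tfrac12.$$
*If instead $\rho=1-1/k$ with $k\to\infty$ and $k\le T^{1-c}$, it applies with $\Delta=3\varsigma^2/2$ and $\Delta=6$, respectively.*

**Table 1.** Critical size of the slope variation

| Hypotheses | $j$ | Short memory | Memory $k$ |
|---|---|---|---|
| Constant against either process | 2 | $T^{-3/4}$ | $T^{-3/4}k^{-1/4}$ |
| Gaussian against two states, $\pi\neq1/2$ | 3 | $T^{-2/3}$ | $T^{-2/3}k^{-1/3}$ |
| Gaussian against two states, $\pi=1/2$ | 4 | $T^{-5/8}$ | $T^{-5/8}k^{-3/8}$ |

Between the first two rows of Table 1, constancy can be rejected with probability tending to one, yet no procedure chooses between pockets and drift better than a coin does in the limit.

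**Remark 1.** The threshold $\omega_3$ also applies to two chains with the same $\rho$ and different $\pi$, with $\varsigma$ replaced by the difference in skewness. Lowering $\pi$ at fixed $(\beta,\omega)$ raises the lower state. Below $\omega_3$, a predictor that is sometimes useless therefore cannot be told from one whose slope is always positive.

The thresholds together give a meaning to the exponent $-1/2$.

**Corollary 2.** *Suppose Assumption 1 holds. Consider all bounded, centered, stationary and geometrically mixing processes that do not depend on $T$. Then $\mathcal E_T\to0$ for every pair of distinct laws in this class if and only if $T^{1/2+\eta}\omega\to\infty$ for every $\eta>0$.*

### 3.3 The mixing exponent

The requirement $p>j-1$ becomes stronger with $j$. This is unavoidable.

**Theorem 3.** *Let $j\ge2$ and $0<p<j-1$. There are bounded processes $s$ and $s'$, not depending on $T$, that satisfy all the other conditions of Theorem 2 with $k=1$ and for which $\mathcal E_T\to0$ when $\omega=T^{-\eta}\omega_j$, for some $\eta>0$.*

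The example uses heavy-tailed regime durations, in the spirit of Parke (1999). Its longest regimes can be seen individually before the $j$th cumulant can.

## 4 Feasible Tests

Now let $(\alpha_y,\beta,c_x,\psi,\sigma)$ be unknown. Let $\hat e_t$ be the OLS residual from regressing $y_t$ on $(1,x_{t-1},x_t)$, an augmentation also used by Georgiev et al. (2018). Let $\hat\sigma^2$ be the *intercept* from regressing $\hat e_t^2$ on $(1,x_{t-1}^2)$. Unlike the residual variance, it does not absorb the variance of the slope.

Choose a kernel $K=K_T$ on $\mathbb Z^j$ that is uniformly bounded, symmetric in its arguments and invariant under a common shift of the dates. For a fixed integer $B$, require
$$K(\mathbf t)=0\ \text{ if }\operatorname{diam}(\mathbf t)>Bk,\qquad \liminf_T k^{1-j}\sum_{\mathbf h}K(0,\mathbf h)^2>0,$$
where $\operatorname{diam}(\mathbf t)$ is the distance between the earliest and latest dates.

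For $y\in\mathbb R^T$, let $H_{\mathbf t}(y)=\prod_u\mathrm{He}_{n_u}(y_u)$. Here $n_u$ counts the occurrences of date $u$ in $\mathbf t$, and $\mathrm{He}_n$ is the monic Hermite polynomial for the standard normal law. With $x_{\mathbf t}=x_{t_1-1}\cdots x_{t_j-1}$ and sums over $\{1,\ldots,T\}^j$, define
$$A(\mathbf t)=\frac{K(\mathbf t)x_{\mathbf t}}{\{j!\sum_{\mathbf u}K(\mathbf u)^2x_{\mathbf u}^2\}^{1/2}},\qquad S_T=\sum_{\mathbf t}A(\mathbf t)H_{\mathbf t}(\hat e/\hat\sigma),$$
$$\mu_T=(\omega/\sigma)^j\sum_{\mathbf t}A(\mathbf t)\,x_{\mathbf t}\,\mathrm E[s_{t_1}\cdots s_{t_j}].$$
Set $S_T=0$ if $\hat\sigma^2\le0$.

**Theorem 4.** *Suppose that either $j\ge3$, or $j=2$ and $k\to\infty$.*

*(i) If Assumptions 1–3 hold with $p>1$, and $\omega^2Tk\to0$, then*
$$\sup_z|\mathrm P(S_T-\mu_T\le z\mid x)-\Phi(z)|\to_p0.$$

*(ii) Under the conditions of Theorem 2 with $0<g<\infty$, take $K=(\kappa'-\kappa)1\{\operatorname{diam}\le Bk\}$. Let $\hat\mu_T$ be $\mu_T$ evaluated under the null law of $\omega s$, with $\hat\sigma$ in place of $\sigma$. For all large $B$, the test that rejects when $S_T-\hat\mu_T>z_\tau$ has asymptotic conditional level $\tau$. Its conditional power $\Pi_{T,B}$ satisfies*
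$$\lim_{B\to\infty}\limsup_{T\to\infty}\mathrm E|\Pi_{T,B}-\Pi_T(\tau)|=0.$$

**Remark 2.** For $j=3$, $\mu_T=0$ for every centered Gaussian slope. The rule $S_T>z_\tau$ is therefore valid for all Gaussian slopes covered by part (i), with unknown scale and autocovariances. With the truncated kernel $K=\rho^{\operatorname{diam}}$, it approaches the envelope of Corollary 1 for every $\pi<1/2$ at once. The statistic is a weighted time-domain relative of the bispectral test of Hinich (1982).

## 5 Non-Gaussian and Endogenous Case

The impossibility results above extend to any model that contains ours. We now show that, for $k=1$, the same rates are attainable in a much larger model.

Let $\hat z_t$ be the residual from regressing $y_t$ on $(1,x_{t-1})$, and fix lags $h_1,\ldots,h_j\ge0$. Let $\hat m$ be the coefficient on $x_{t-1}^j$ in the regression of $\hat z_{t+h_1}\cdots\hat z_{t+h_j}$ on $(1,x_{t-1},\ldots,x_{t-1}^j)$. For $j=2$ and zero lags, this is the regression behind Nishi's Wald test.

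**Theorem 5.** *Suppose Assumption 1(i) holds. Let $(\varepsilon_{x,t},\varepsilon_{y,t},s_t)$ be a centered, strictly stationary process that does not depend on $T$, has all moments, and has mixing coefficients $O(h^{-p})$ with $p>2$. If $\omega=O(T^{-1/2})$, then for every $j\ge2$,*
$$\hat m=\omega^j\,\mathrm E[s_{h_1}\cdots s_{h_j}]+O_p(T^{-(j+1)/2}).$$

Since $\omega_j^j=T^{-(j+1)/2}$, two processes with different $j$th moments are separated by $\hat m$ once $\omega/\omega_j\to\infty$. The errors may be conditionally heteroskedastic, and the slope may depend on them. The persistence of the predictor makes this possible, because all such effects load on lower powers of $x_{t-1}$.

## 6 Conclusion

With conditionally Gaussian errors and a weak, exogenous, mixing slope, the cumulant distance (4) determines how well any two models of time-varying predictability can be distinguished. Detecting randomness is only the first step. Learning its form requires variation that is larger by a power of $T$.

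Three cases are not settled here: the boundary exponent $p=j-1$, slopes whose memory is of order $T^{1-o(1)}$, and the exact envelope in the model of Section 5.

## Appendix A: Proofs of the Main Results

Throughout, $C$ denotes a constant that does not depend on $T$, and $O(T^{-\infty})$ means $O(T^{-r})$ for every $r$. Tensors carry the Euclidean norm of their entries.

We use the standard covariance inequalities (Hall and Heyde, 1980, Appendix III). If $X$ and $X'$ are measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, then for $r>2$,
$$|\mathrm{Cov}(X,X')|\le4\alpha\|X\|_\infty\|X'\|_\infty,\qquad|\mathrm{Cov}(X,X')|\le8\alpha^{1-2/r}\|X\|_r\|X'\|_r. \tag{A.1}$$
A cumulant is a polynomial in joint moments, and it vanishes if the variables form two independent groups. Splitting a tuple of order $d$ at its largest gap and applying (A.1) to each moment gives, under Assumption 2 and with $\alpha_T(0):=1$,
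$$\kappa(\mathbf t)^2\le C\alpha_T(\operatorname{gap}\mathbf t),\qquad\text{and}\qquad|\kappa(\mathbf t)|\le Cb^d\alpha_T(\operatorname{gap}\mathbf t)\ \text{ if all }|s_t|\le b. \tag{A.2}$$

The first two lemmas concern a general latent-variable model. Given $U_1,\ldots,U_n$, the observations $y_1,\ldots,y_n$ are independent, and $y_i$ has density $1+u_i(U_i,y_i)$ with respect to a probability measure $\nu_i$. Assume that $|u_i|\le q\le1/4$. Assume also that, for every $i$, the mixing coefficient between $(U_1,\ldots,U_i)$ and $(U_{i+2},\ldots,U_n)$ is at most $\bar\alpha$.

Let $P$ be the law of the observations and $\nu=\bigotimes\nu_i$. Let $L_I$ be the marginal $\nu$-density of $(y_i)_{i\in I}$. Fix $M$, put $m=M^2$, and define
$$I_i=\{i-m,\ldots,i\}\cap\{1,\ldots,n\},\qquad I_i^-=I_i\setminus\{i\},\qquad f_i=L_{I_i}/L_{I_i^-}.$$
Let $Q$ be the law with density $\prod_if_i$. It is the Markov approximation of $P$ of order $m$.

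**Lemma A.1.** *The Kullback–Leibler divergence satisfies $\mathrm{KL}(P\,\|\,Q)\le Cn(q^2\bar\alpha+q^{2M+2})$, where $C$ depends only on $M$.*

**Proof.** The argument is an approximate form of the ratio recursions used for the Lovász local lemma (see Scott and Sokal, 2005). Here $\mathrm E$ and $\mathrm{Cov}$ refer to $U$, with $y$ held fixed. Put $u_i=0$ for $i\le0$, and
$$\Lambda_i=\prod_{t\le i}(1+u_t),\qquad L_i=\mathrm E\Lambda_i,\qquad F_i=L_i/L_{i-1},\qquad v_{i,r}=u_iu_{i-1}\cdots u_{i-r+1}.$$
Both $F_i$ and $f_i$ are weighted averages of $1+u_i$, so they lie in $[1-q,1+q]$.

*Step 1: a recursion.* We have $\Lambda_i=\Lambda_{i-1}+v_{i,1}\Lambda_{i-1}$ and $v_{i,r}\Lambda_{i-r}=v_{i,r}\Lambda_{i-r-1}+v_{i,r+1}\Lambda_{i-r-1}$. Hence
$$\Lambda_i=\Lambda_{i-1}+\sum_{r=1}^Mv_{i,r}\Lambda_{i-r-1}+v_{i,M+1}\Lambda_{i-M-1}.$$
Let $w_{i,r}=\mathrm Ev_{i,r}$ and $c_{i,r}=\mathrm{Cov}(v_{i,r},\Lambda_{i-r-1})$. Taking expectations and dividing by $L_{i-1}$ gives
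$$F_i=1+\sum_{r=1}^M\frac{w_{i,r}}{F_{i-1}\cdots F_{i-r}}+e_i,\qquad|e_i|\le\sum_{r=1}^M\frac{|c_{i,r}|}{L_{i-1}}+Cq^{M+1}. \tag{A.3}$$

*Step 2: the error.* Pointwise, $|c_{i,r}|\le2q^rL_{i-r-1}\le CqL_{i-1}$. Next, fix $y_{i-r+1},\ldots,y_i$ and integrate over $y_1,\ldots,y_{i-r-1}$:
$$\int|c_{i,r}|\,d\nu=\mathrm{Cov}\Big(v_{i,r},\int\operatorname{sgn}(c_{i,r})\Lambda_{i-r-1}\,d\nu\Big).$$
The second argument is a function of $U_1,\ldots,U_{i-r-1}$. It is bounded by one because $\Lambda_{i-r-1}$ is a density. The first argument is a function of $U_{i-r+1},\ldots,U_i$ and is bounded by $q$. By (A.1), the covariance is at most $4q\bar\alpha$. Therefore
$$\int\Big(\frac{c_{i,r}}{L_{i-1}}\Big)^2dP=\int F_i\,\frac{|c_{i,r}|}{L_{i-1}}\,|c_{i,r}|\,d\nu\le Cq^2\bar\alpha,$$
and $\|e_i\|_{L^2(P)}\le C(q\bar\alpha^{1/2}+q^{M+1})$.

*Step 3: contraction.* For $z\in[1-q,1+q]^M$, let $\Gamma_i(z)$ be $1+\sum_rw_{i,r}/(z_1\cdots z_r)$, clipped to $[1-q,1+q]$. Since $|w_{i,r}|\le q$, this map is $Cq$-Lipschitz. Define
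$$F_i^{(0)}=1,\qquad F_i^{(h+1)}=\Gamma_i\big(F_{i-1}^{(h)},\ldots,F_{i-M}^{(h)}\big),\qquad E_h=\max_i\|F_i-F_i^{(h)}\|_{L^2(P)}.$$
Then $E_0\le q$, and (A.3) gives $E_{h+1}\le\max_i\|e_i\|_{L^2(P)}+CqE_h$. Thus $E_M\le C(q\bar\alpha^{1/2}+q^{M+1})$. By induction, $F_i^{(h)}$ depends only on the $y_t$ with $i-hM<t\le i$. In particular, $F_i^{(M)}$ is a function of $(y_t)_{t\in I_i}$.

*Step 4: the divergence.* Under the probability measure $L_{i-1}d\nu$, $f_i$ is the conditional expectation of $F_i$ given $(y_t)_{t\in I_i}$. It is therefore at least as close to $F_i$ in mean square as $F_i^{(M)}$ is. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and $L_{i-1}\le2L_i$ give
$$\mathrm{KL}(P\,\|\,Q)\le\sum_i\int\frac{(F_i-f_i)^2}{f_i}L_{i-1}\,d\nu\le4nE_M^2.\qquad∎$$

Now take two laws for $U$, both satisfying the mixing bound, and mark the second by primes. Norms of functions of $y$ are taken in $L^2(\nu)$.

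**Lemma A.2.** *Consider a sequence of such models with $M$ fixed, $q\to0$ and $n(q^2\bar\alpha+q^{2M+2})\to0$. Suppose*
$$V:=\sum_i\|f_i'-f_i\|^2\to D^2\in[0,\infty].$$
*For testing $P$ against $P'$, the maximal power at level $\tau$ tends to $\Phi(D-z_\tau)$, and the minimal sum of errors tends to $2\Phi(-D/2)$.*

**Proof.** By Lemma A.1, Pinsker's inequality and continuity of the limit in $\tau$, we may replace $(P,P')$ by $(Q,Q')$.

Under $Q$, the variables $\xi_i=f_i'/f_i-1$ are martingale differences with $|\xi_i|\le4q$. Given $y_1,\ldots,y_{i-m-1}$, the observations in $I_i$ have density $\prod_{t\in I_i}f_t=1+O(q)$. Hence
$$\mathrm E_Q[\xi_i^2\mid y_1,\ldots,y_{i-m-1}]=(1+O(q))\|f_i'-f_i\|^2.$$
The deviations of $\xi_i^2$ from these conditional means are uncorrelated at lags above $m$. Their variances are at most $\mathrm E_Q\xi_i^4\le Cq^2\|f_i'-f_i\|^2$. Consequently,
$$\sum_i\xi_i^2=(1+O(q))V+O_p(qV^{1/2}),\qquad\log\frac{dQ'}{dQ}=\sum_i\xi_i-\Big(\frac12+O(q)\Big)\sum_i\xi_i^2.$$

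If $D<\infty$, the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) gives $\log(dQ'/dQ)\Rightarrow N(-D^2/2,D^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give both claims.

If $D=\infty$, then $\sum_i\xi_i=O_p(V^{1/2})$, so $dQ'/dQ\to0$ in $Q$-probability. The two laws are then asymptotically singular. ∎

The next lemma evaluates the distance on one window in the Gaussian case. Its first identity is standard (see Wu and Yang, 2020).

**Lemma A.3.** *Let $\theta,\theta'$ be random vectors with Euclidean norms at most $q\le1$ and cumulant tensors $\kappa_d,\kappa_d'$. Let $Z\sim\nu=N(0,I)$ be independent of them, and let $L,L'$ be the $\nu$-densities of $\theta+Z$ and $\theta'+Z$. With $\mathcal K=\sum_{d=1}^M\|\kappa_d'-\kappa_d\|^2/d!$,*
$$\|L'-L\|^2=(1+O(q))\mathcal K+O(q^{2M+2}).$$
*The constants depend on $M$ but not on the dimension.*

**Proof.** We have $L(y)=\mathrm E\exp(\langle\theta,y\rangle-|\theta|^2/2)$. The $L^2(\nu)$ inner product of two such exponentials, at $\theta$ and $\tilde\theta$, is $e^{\langle\theta,\tilde\theta\rangle}$. Expanding it, with $m_d=\mathrm E\theta^{\otimes d}$,
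$$\|L'-L\|^2=\sum_{d\ge1}\|m_d'-m_d\|^2/d!.$$
Since $\|m_d\|,\|m'_d\|\le q^d$, the terms with $d>M$ sum to $O(q^{2M+2})$.

Norms multiply under tensor products, so $\|\kappa_d\|,\|\kappa'_d\|\le Cq^d$ for $d\le M$. By the moment–cumulant formula, $m_d-\kappa_d$ is a sum of tensor products of at least two cumulants. Replacing one factor at a time by its primed version gives
$$\|(m_d'-m_d)-(\kappa_d'-\kappa_d)\|\le Cq\mathcal K^{1/2},\qquad d\le M.$$
The claim follows. ∎

**Proof of Theorem 1.** The law of $x$ is the same under both hypotheses, so $\mathcal E_T$ is the mean of its conditional version. Also $\max_t|x_t|=O_p(T^{1/2})$. It therefore suffices to prove the conditional statements for every deterministic sequence of weights such that
$$\max_t|a_t|\le\epsilon,\qquad\epsilon^2\ell+T\epsilon^2\alpha_T(\ell)=O(T^{-\delta})$$
for some $\epsilon=\epsilon_T>0$. By passing to subsequences, assume $D_T\to D\in[0,\infty]$.

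*Step 1: truncation.* Replace $s_t$ by $s_t1\{|s_t|\le T^{\delta/8}\}$, and likewise $s_t'$. By Assumption 2, this changes the laws in total variation, the cumulants of order at most $M$, and $D_T$ by $O(T^{-\infty})$. It does not increase the mixing coefficients.

Cut the sample into $n=\lceil T/\ell\rceil$ blocks of length $\ell$, the last possibly shorter. Let $U_i$ be the $i$th block of $\theta$ and let $\nu_i$ be standard normal. Put
$$q=\epsilon\ell^{1/2}T^{\delta/4}=O(T^{-\delta/4}),\qquad\bar\alpha=\alpha_T(\ell).$$
Then $|U_i|\le qT^{-\delta/8}$ and $nq^2\bar\alpha=O(T^{-\delta/2})$. Since $M\ge2/\delta$, also $nq^{2M+2}\to0$.

Given $U_i$, the $i$th block of $Y$ has density $1+\tilde u_i=\exp(\langle U_i,y_i\rangle-|U_i|^2/2)$. For large $T$, the event $|\tilde u_i|>q/2$ requires $|\langle U_i,y_i\rangle|>q/4$. This has $\nu_i$-probability $O(T^{-\infty})$, uniformly in $U_i$. Define
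$$u_i=\tilde u_i1\{|\tilde u_i|\le q/2\}-\int\tilde u_i1\{|\tilde u_i|\le q/2\}\,d\nu_i.$$
Then $1+u_i$ is a density and $|u_i|\le q$. Since $\tilde u_i$ is bounded in $L^4(\nu_i)$, we have $\|u_i-\tilde u_i\|=O(T^{-\infty})$. Replacing $\tilde u_i$ by $u_i$ thus changes the full laws in total variation, and the window densities in $L^2(\nu)$, by $O(T^{-\infty})$. By Lemma A.2, it remains to show that $V\to D^2$.

*Step 2: evaluation of $V$.* Write $G_I=L_I'-L_I$. Then
$$f_i'-f_i=\frac{G_{I_i}-f_iG_{I_i^-}}{L'_{I_i^-}}.$$
Here $f_i$ and $L'_{I_i^-}$ are $1+O(q)$ uniformly. Moreover, $G_{I_i^-}=\int G_{I_i}d\nu_i$ is an orthogonal projection of $G_{I_i}$. Hence
$$\|f_i'-f_i\|^2=\|G_{I_i}\|^2-\|G_{I_i^-}\|^2+O(q)\|G_{I_i}\|^2.$$
For large $T$, the part of $\theta$ in any window $I_i$ has norm at most $q$. Let $\mathcal K_I$ be the quantity in Lemma A.3 for the blocks in $I$. That lemma gives
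$$V=\sum_i(\mathcal K_{I_i}-\mathcal K_{I_i^-})+O(q)\sum_i\mathcal K_{I_i}+o(1).$$
Call the first sum $\tilde D_T^2$. It equals (4) with the inner sum taken over the tuples whose earliest and latest blocks are at most $m$ apart, because each such tuple is counted once, at its latest block. The second sum is at most $(m+1)\tilde D_T^2$. So $V=(1+O(q))\tilde D_T^2+o(1)$.

Every tuple in (4) appears in $\tilde D_T^2$, because $m\ge M-1$. There are at most $CT\ell^{d-1}$ further tuples of order $d$, and each has a gap above $\ell$. By the second bound in (A.2), they contribute at most
$$CT\ell^{d-1}(\epsilon T^{\delta/8})^{2d}\bar\alpha^2\le Cnq^2\bar\alpha\to0.$$
Thus $\tilde D_T^2=D_T^2+o(1)$ and $V\to D^2$. ∎

**Proof of Theorem 2.** Suppose first that $g<\infty$. Put $N=T/k\ge T^c$, so that $\omega^2Tk=O(N^{-1/j})$. Take $\ell=\lceil kN^{1/j-\eta}\rceil$ with $0<\eta<1/j$. Then
$$\omega^2T\ell=O(N^{-\eta}),\qquad\omega^2T^2\alpha_T(\ell)=O(N^{-(p-j+1)/j+p\eta}).$$
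Since $p>j-1$, condition (3) holds for small $\eta$. Also $\ell/k\to\infty$ and $\ell/T\to0$. Choose $M\ge\max(j,2/\delta)$. The terms of (4) with $d<j$ vanish.

Up to a common shift, at most $C(h+1)^{d-2}$ tuples of order $d\geq2$ have largest gap $h$. By (A.2), for $B\ge1$,
$$\sum_{\mathbf h\in\mathbb Z^{j-1}:\ \operatorname{gap}(0,\mathbf h)>Bk}\{\kappa'(0,\mathbf h)-\kappa(0,\mathbf h)\}^2\le Ck^{j-1}B^{j-1-p}. \tag{A.4}$$
For $d>j$, the same count bounds the sum of squared cumulant differences over gaps at most $\ell$ by $C\ell^{d-j}k^{j-1}$. The term of order $d$ in (4) is therefore
$$O_p\big(T(\omega^2T)^d\ell^{d-j}k^{j-1}\big)=O_p\big((\omega^2T\ell)^{d-j}\big)=o_p(1).$$

For $d=j$, continuity of $J_x$ gives, uniformly over lags of size at most $j\ell$,
$$T^{-j-1}\sum_tx_{t-1}^2x_{t+h_2-1}^2\cdots x_{t+h_j-1}^2=T^{-j-1}\sum_{t=1}^Tx_{t-1}^{2j}+o_p(1),$$
where the left sum keeps all dates in the sample. Combining this with (5), (A.4) and $\omega_j^{2j}=T^{-j-1}k^{1-j}$ gives $D_T^2\Rightarrow D^2$. Theorem 1 completes this case.

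Now let $g=\infty$. For $b\in(0,1)$ and fresh standard normal noise $\tilde Z$, the vector $bY+(1-b^2)^{1/2}\tilde Z$ follows (2) with scale $b\omega$. So the optimal performance is monotone in $\omega$. Compare with finite $g$, let $g\to\infty$, and use $\int J_x^{2j}>0$ almost surely. ∎

**Proof of Corollary 1.** Both processes are Markov with maximal correlation $\rho^h$ at lag $h$. So Assumption 3 holds for every $p$. The Gaussian cumulants above order two vanish.

For the chain, $\mathrm E[s'_{t+h}\mid s_t']=\rho^hs_t'$ and $(s_t')^2=1+\varsigma s_t'$. It follows that $\kappa'(\mathbf t)=\varsigma\rho^{\operatorname{diam}(\mathbf t)}$ for triples. Up to shifts, there are $6h$ triples of diameter $h\ge1$. Hence the sum in (5) is $\varsigma^2(1+6\sum_{h\ge1}h\rho^{2h})$, which is the first formula.

If $\varsigma=0$, a sorted quadruple with successive gaps $h_1,h_2,h_3$ has moment $\rho^{h_1+h_3}$ and cumulant $-2\rho^{h_1+2h_2+h_3}$. Put $u=\rho^2/(1-\rho^2)$ and $v=\rho^4/(1-\rho^4)$. Counting orderings according to which gaps vanish, the sum is
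$$4(1+8u+6v+12u^2+24uv+24u^2v),$$
which is the second formula. Substituting $\rho=1-1/k$ and dividing by $k^{j-1}$ gives the two limits. ∎

The next two proofs use the following pair of laws. Give the point $j/2-i$ mass $2^{1-j}\binom ji$, for $0\le i\le j$. Let $\mathcal L_j'$ use the even $i$ and $\mathcal L_j$ the odd $i$. A $j$th finite difference annihilates polynomials of degree below $j$, but not those of degree $j$. So, for $j\ge2$, these are centered probability laws whose moments first differ at order $j$. The law $\mathcal L_j'$ has an atom at $j/2$, while $\mathcal L_j$ has no mass above $j/2-1$.

**Proof of Corollary 2.** Distinct laws in the class first differ at some finite order $j\ge2$, because bounded variables are determined by their moments. The stated condition implies $\omega/\omega_j\to\infty$, so Theorem 2 gives $\mathcal E_T\to0$.

Conversely, apply Theorem 2 along subsequences to i.i.d. processes with laws $\mathcal L_j$ and $\mathcal L_j'$. It shows that $\omega/\omega_j\to\infty$ is necessary for every $j$, which is the stated condition. ∎

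**Proof of Theorem 3.** By increasing $p$ we may assume $(j-1)/2<p<j-1$. For $u\in\mathbb Z$, take i.i.d. integer durations $W_u$ with $\mathrm P(W_u\ge h)=h^{-p-1}$ for $h\ge1$. Take independent i.i.d. labels $\zeta_u$ with law $\mathcal L_j$. Set $s_t=\zeta_{u(t)}$, where $u(t)$ is the smallest $u\le t$ with $u+W_u>t$. It exists by the Borel–Cantelli lemma. Define $s'$ in the same way from $\mathcal L_j'$.

Both processes are bounded, centered and stationary. Given the durations, their joint moments are products of label moments, so they first differ at order $j$.

The event that $u+W_u>h$ for some $u\le0$ has probability at most $Ch^{-p}$. Outside it, $(s_t)_{t\ge h}$ coincides with the process built from the indices $u\ge1$, which is independent of $(s_t)_{t\le0}$. The same holds for $s'$. Thus the mixing coefficients are $O(h^{-p})$. The second bound in (A.2) and $2p>j-1$ give $\Delta<\infty$.

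Choose $b$ with $1/j<b<1/(p+1)$. Put $n=\lfloor T^b\rfloor$, $\eta=(b-1/j)/4$ and $\omega=T^{-\eta}\omega_j$, so that $\omega^2Tn\sim T^{2\eta}$. Reject $s$ if, for some stretch $I$ of $n$ consecutive dates,
$$\sum_{t\in I}a_t\{Y_t-(j/2-1)a_t\}>2\Big(\log T\sum_{t\in I}a_t^2\Big)^{1/2}.$$
Since $s_t\le j/2-1$, the Gaussian tail bound shows that the size is at most $1/T$.

Under $s'$, let $u^*$ be the first $u\ge T/2$ with $W_u\ge2n$ and $\zeta_u=j/2$. Each $u$ qualifies with probability of order $T^{-b(p+1)}$, so $u^*=T/2+o_p(T)$. Given $u^*$, each earlier duration has tail at most $2h^{-p-1}$ for large $T$. Hence, with probability $1-O(n^{-p})$, no earlier regime reaches $u^*+n$. In that case $s_t'=j/2$ throughout $I=[u^*+n,u^*+2n)$.

Since $J_x$ is continuous and $J_x(1/2)\ne0$ almost surely, $R:=\sum_Ia_t^2\ge T^\eta$ with probability tending to one. On this stretch, the left side of the rejection rule is conditionally $N(R,R)$. So the power tends to one. ∎

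**Proof of Theorem 4.** (i) Write $\hat\sigma^2=\sum_tw_t\hat e_t^2$. The OLS weights satisfy $\sum_tw_t=1$ and $\sum_tw_tx_{t-1}^2=0$. Almost surely, $\int J_x^{2j}>0$ and $\int J_x^4>(\int J_x^2)^2$. By tightness, it suffices to treat deterministic paths for which
$$|a_t|\le\epsilon,\qquad\lambda:=\epsilon^2k\to0,\qquad|A(\mathbf t)|\le C(Tk^{j-1})^{-1/2},\qquad|w_t|\le C/T.$$

Put $N=T/k$. Let $H_d(y)$ be the tensor of order $d$ with entries $H_{\mathbf t}(y)$. For a symmetric tensor $G$ of order $d$, write $G[\cdot]$ for contraction and $\operatorname{tr}^rG$ for the trace over $r$ pairs of indices. The generating function $\exp(\langle\xi,y\rangle-|\xi|^2/2)$ gives $\mathrm E\langle G,H_d(Z)\rangle^2=d!\|G\|^2$ and
$$\langle G,H_d(y+v)\rangle=\sum_{r=0}^d\binom dr\langle G[v^{\otimes r}],H_{d-r}(y)\rangle, \tag{A.5}$$
$$(1+\eta)^{d/2}\Big\langle G,H_d\Big(\frac y{\sqrt{1+\eta}}\Big)\Big\rangle=\sum_{0\le r\le d/2}\frac{d!\,(-\eta)^r}{2^rr!(d-2r)!}\langle\operatorname{tr}^rG,H_{d-2r}(y)\rangle. \tag{A.6}$$

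*Step 1: known parameters.* Call $G$ banded if it vanishes on tuples of diameter above $Bk$. Contractions and traces preserve this property. For deterministic banded $G$, the Cauchy–Schwarz inequality bounds $\mathrm E\|G[\theta^{\otimes r}]\|^2$ by $C\lambda^r\|G\|^2$ if $r<d$, and by $CN\lambda^d\|G\|^2$ if $r=d$. By (A.5), for $d\ge1$,
$$\langle G,H_d(Y)\rangle=\langle G,H_d(Z)\rangle+\langle G,\theta^{\otimes d}\rangle+O_p(\sqrt\lambda\,\|G\|)=O_p\big((1+\sqrt{N\lambda})\|G\|\big). \tag{A.7}$$

Take $G=A$, and group the tuples by the block of length $Bk$ that contains their earliest date. Then $\langle A,\theta^{\otimes j}\rangle$ is a sum of $O(N)$ terms, each with $L^r$ norm $O(N^{-1/2}\lambda^{j/2})$ for every $r$. By (A.1) and $p>1$, its variance is $O(\lambda^j)$. Its mean is $\mu_T=O(N^{1/2}\lambda^{j/2})=o(T^{1/2})$.

The same grouping writes $\langle A,H_j(Z)\rangle$ as a sum of $O(N)$ centered, 1-dependent terms with total variance one. Each term is a Gaussian polynomial of degree $j$ with variance $O(1/N)$. By hypercontractivity its fourth moment is $O(N^{-2})$. The Lyapunov central limit theorem for 1-dependent arrays gives
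$$\langle A,H_j(Y)\rangle-\mu_T\Rightarrow N(0,1).$$

*Step 2: residuals.* Since $\varepsilon_{x,t}$ is a linear combination of $x_{t-1}$ and $x_t$, we have $\hat e/\sigma=Y-\hat Y$. Here $\hat Y$ is the projection of $Y$ on a fixed space of dimension at most three. The covariance matrix of $\theta$ has operator norm $O(\lambda)$ by (A.1). So $\hat Y$ is a combination of at most three deterministic unit vectors with $O_p(1)$ coefficients.

For any unit vector $v$, the Cauchy–Schwarz inequality gives
$$\|A[v]\|^2\le C(Tk^{j-1})^{-1}k\cdot k^{j-1}=C/N.$$
Further contraction with unit vectors does not increase the norm. Expanding by (A.5) and applying (A.7),
$$\langle A,H_j(Y-\hat Y)\rangle=\langle A,H_j(Y)\rangle+O_p(N^{-1/2}+\lambda^{1/2}).$$
The same expansion shows that the final bound in (A.7) also holds at $Y-\hat Y$.

*Step 3: the variance estimator.* By stationarity and the two identities for $w_t$, the sum $\sum_tw_tY_t^2$ has mean one. Its variance is $O((1+\epsilon^2+\epsilon^4k)/T)$. Replacing $Y$ by $Y-\hat Y$ changes it by at most $CT^{-1}(|Y||\hat Y|+|\hat Y|^2)$. Hence $\eta:=\hat\sigma^2/\sigma^2-1=O_p(T^{-1/2})$.

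The bound on the entries of $A$ gives $\|\operatorname{tr}^rA\|=O(1)$ if $2r<j$, and $|\operatorname{tr}^rA|=O(N^{1/2})$ if $2r=j$. Apply (A.6) at $y=Y-\hat Y$. The terms with $r\ge1$ are $O_p(T^{-r/2}(1+\sqrt{N\lambda}))$ if $2r<j$, and $O_p(T^{-r/2}N^{1/2})$ if $2r=j$. All of them are $o_p(1)$ when $j\ge3$ or $k\to\infty$.

Finally, $\eta\mu_T=o_p(1)$, so the factor $(1+\eta)^{j/2}$ can be dropped. This proves (i).

(ii) By (5) and (A.4), the kernel meets the requirements for large $B$. Part (i) applies under both hypotheses, and Step 3 gives $\hat\mu_T=\mu_T+o_p(1)$ under both. So the conditional level tends to $\tau$, and the conditional power is $\Phi(\mu_T'-\mu_T-z_\tau)+o_p(1)$.

Because the lower cumulants agree, the difference of the $j$th moments is $\kappa'-\kappa$. Therefore
$$\mu_T'-\mu_T=\Big\{\frac1{j!}\sum_{\mathbf t}K(\mathbf t)^2a_{t_1}^2\cdots a_{t_j}^2\Big\}^{1/2}.$$
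Its square is the term of order $j$ in (4), restricted to diameters at most $Bk$. The omitted tuples have a gap above $Bk/j$. By (A.4), they contribute at most $CB^{j-1-p}\max_t(x_t^2/T)^j$. The other orders in (4) are $o_p(1)$ by the proof of Theorem 2. Theorem 1 now gives the claim. ∎

**Proof of Theorem 5.** Put $X_t=T^{-1/2}x_{t-1}$, $\epsilon=\omega T^{1/2}=O(1)$ and $\bar h=\max_ih_i$. Then $\max_t|X_t|=O_p(1)$ and, uniformly in $t$,
$$|X_{t+1}-X_t|\le O_p(T^{-1/2})(1+|\varepsilon_{x,t}|). \tag{A.8}$$

Let $\zeta_t$ be a fixed polynomial in $(\varepsilon_{y,u},s_u)$, $t\le u\le t+\bar h$, centered to have mean zero. We first show that
$$\sum_tX_t^r\zeta_t=O_p(T^{1/2})\qquad\text{for each integer }r\ge0. \tag{A.9}$$
Let $\mathcal F_t$ be generated by the three processes up to date $t+\bar h$. By (A.1) and $p>2$, the series $G_t=\sum_{h\ge1}\mathrm E[\zeta_{t+h}\mid\mathcal F_t]$ converges in $L^2$. The variables $\zeta_t+G_t-G_{t-1}$ are stationary, square integrable martingale differences. Their sum with the predictable weights $X_t^r$ is $O_p(T^{1/2})$, as one sees by stopping when $|X_t|$ first exceeds a large constant. Summation by parts and (A.8) give $\sum_tX_t^r(G_t-G_{t-1})=O_p(T^{1/2})$. This proves (A.9).

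The sample second-moment matrix of $(1,X_t,\ldots,X_t^j)$ has an almost surely nonsingular weak limit, because $J_x$ is continuous and nonconstant. Together with (A.9), this gives
$$\hat z_t=\varepsilon_{y,t}+\epsilon X_ts_t+O_p(T^{-1/2})$$
uniformly in $t$. Using (A.8),
$$\prod_{i=1}^j\hat z_{t+h_i}=\prod_{i=1}^j(\varepsilon_{y,t+h_i}+\epsilon X_ts_{t+h_i})+R_t=\sum_{r=0}^j\epsilon^rX_t^r\zeta_{r,t}+R_t.$$
Here $\sum_t|R_t|=O_p(T^{1/2})$, each $\zeta_{r,t}-\mathrm E\zeta_{r,t}$ satisfies (A.9), and $\zeta_{j,t}=\prod_is_{t+h_i}$. The OLS coefficient on $X_t^j$ is therefore $\epsilon^j\mathrm E\zeta_{j,t}+O_p(T^{-1/2})$. Dividing by $T^{j/2}$ completes the proof. ∎
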